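# Tight Convergence Rates for LogitBoost, MART and GBoost

Claude

*Autonomous unpublished manuscript*

## Abstract

LogitBoost and MART fit the same Newton leaf values and differ only in the gain used to grow the trees. We determine their worst-case linear rates under weak learnability. With $N$ instances, edge $\gamma$, shrinkage $\nu$ and gain-maximizing trees of any fixed size, the rate is $\Theta(\nu\gamma^2)$ for LogitBoost and $\Theta(\nu\gamma^2/N)$ for MART. For the gradient-only variant GBoost, the worst-case loss after $T$ rounds has order $N/(\nu\gamma^2T)$. A single dataset attains all three bounds as $T\to\infty$. For trees grown top-down, we prove a gap of order at least $\sqrt N$ between LogitBoost and MART.

## 1. Introduction

Tree boosting with the logistic loss can use the Hessian in two places: in choosing the tree and in setting its leaf values. LogitBoost (Friedman et al., 2000) uses it in both, and MART (Friedman, 2001) only in the second. Sun, Zhang and Zhou (2014) analyzed these algorithms together with GBoost, which uses it in neither. They obtained an $O(1/T)$ bound for GBoost and linear bounds for MART and LogitBoost, and they argued that LogitBoost has the faster linear rate.

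Their analysis leaves open how large the difference is. Both linear bounds are expressed through a constant $\gamma_*$ that measures how well a tree approximates the Newton direction. Their Lemma 8 shows that a good tree exists, but MART selects its tree by another criterion. The comparison of the two algorithms therefore rests on measured values of $\gamma_*$. A proof needs a guarantee for the tree that MART actually selects, and a lower bound on MART's loss.

We supply both. Table 1 summarizes Theorems 3 and 4, with $L_T$ denoting the total training loss after $T$ rounds.

*Table 1.* Worst-case behavior as $T\to\infty$. Constants depend only on the number of leaves.

| | Tree growth | Leaf value | Quantity | Worst case |
|---|---|---|---|---|
| GBoost | gradient | gradient | $\limsup\, T L_T$ | $\Theta(N/(\nu\gamma^2))$ |
| MART | gradient | Newton | $\frac1T\log(1/L_T)$ | $\Theta(\nu\gamma^2/N)$ |
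| LogitBoost | Newton | Newton | $\frac1T\log(1/L_T)$ | $\Theta(\nu\gamma^2)$ |

Thus leaving the Hessian out of tree growth costs a factor of order exactly $N$ in the worst case.

The main difficulty is the lower bound. The algorithms choose the best available tree, so we cannot hand them bad ones. We build a dataset on which trees of edge $\gamma$ are always available, but the gradient gain always prefers trees that achieve very little.

### 1.1. Related Work

**Convergence Rate.** The closest work is Sun et al. (2014), whose algorithms we study unchanged. Telgarsky (2012; 2013) proved linear rates for logistic boosting under other step size rules. Parnell et al. (2020) and Zozoulenko et al. (2026a) proved linear rates for Newton boosting with strongly convex losses. Zozoulenko et al. (2026a; 2026b) also proved $O(1/T^2)$ and linear rates for regularized or damped variants, in terms of the alignment between the weak and exact steps. These recent results are upper bounds for trees that optimize a second-order model, so they do not cover MART. Li (2010) and Sigrist (2021) compared the two growth criteria empirically. We know of no earlier proof that their rates differ by an unbounded factor.

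**Lower Bounds.** Telgarsky (2012) and Mukherjee et al. (2013) proved $\Omega(1/\epsilon)$ iteration bounds on data that are not weakly learnable. The latter paper also uses a doubling construction to force solutions of exponentially large norm, and the ladder in Section 4.2 is in that spirit. Limiting progress by a fixed distribution on the instances is standard boosting duality, and hiding labels from small trees by a parity is also standard. The new steps are to make the gradient gain reject the useful trees (Lemma 7) and to control the Newton steps on the remaining ones (Lemma 8).

Section 2 reviews the algorithms. Section 3 shows the mechanism on a toy example, and Section 4 gives the tight analysis. Section 5 relates the results to published experiments. The lemmas are proved in the supplement at the end.

## 2. Review of the Three Algorithms

The data are $(\boldsymbol x_i,y_i)$ with $y_i\in\{\pm1\}$. For a predictor $F$, initially zero, define the margins and the loss by
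$$z_i=2y_iF(\boldsymbol x_i),\qquad \ell(z)=\log(1+e^{-z}),\qquad L=\sum_i\ell(z_i).$$
The *weight* of instance $i$ is $w_i=w(z_i)$, where
$$w(z)=\min\{1-\rho,\ 1/(1+e^z)\}.$$
This is the probability assigned to the wrong label, clamped with a parameter $\rho\in[0,1/2]$ as in Sun et al. (2014, Eq. 17). The value $\rho=0$ means no clamping. In their notation, the gradient is $-2y_iw_i$ and the Hessian is $4w_i(1-w_i)$.

For a set $R$ of instances, put
$$G(R)=\sum_{i\in R}y_iw_i,\qquad H(R)=\sum_{i\in R}w_i(1-w_i).$$
We also write $W=\sum_iw_i$ and $w_{\max}=\max_iw_i$. A superscript $+$ marks a value after the current round.

### 2.1. Trees and Leaf Values

Fix $J\ge2$. A *tree* is a binary decision tree that splits on single features and has at most $J$ leaves $R_j$, all nonempty. Up to constant factors, its gradient gain and Newton gain are
$$\sum_j\frac{G(R_j)^2}{|R_j|}\qquad\text{and}\qquad\sum_j\frac{G(R_j)^2}{H(R_j)}.$$
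GBoost and MART select a tree of maximum gradient gain, and LogitBoost selects one of maximum Newton gain. Ties are broken arbitrarily. We write $\Gamma$ for the gradient gain and $Q$ for the Newton gain of the selected tree, and set $\tau=Q/W$.

With shrinkage $\nu\in(0,1]$, the update on a leaf $R$ is
$$z_i^+=z_i+\nu y_i s(R),\qquad s(R)=\begin{cases}4G(R)/|R|&\text{for GBoost,}\\ G(R)/H(R)&\text{for MART and LogitBoost.}\end{cases}\tag{1}$$

Implementations usually approximate the maximization by *top-down growth*, which repeatedly makes the split that most increases the gain until there are $J$ leaves. For stumps ($J=2$) this is exact. We say explicitly when top-down growth is meant.

**Definition 1** (Weak Learnability). A dataset has *edge* $\gamma>0$ if, for all nonnegative weights, some tree satisfies $\sum_j|G(R_j)|\ge\gamma W$.

Equivalently, some classification tree has weighted error at most $(1-\gamma)/2$, which is the usual assumption (Schapire & Freund, 2012). Sun et al. ask for error at most $1/2-\delta$ on every leaf. That implies Definition 1 with $\gamma=2\delta$.

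### 2.2. Clamping and Descent

When clamping is active, the algorithms no longer use the gradient of $L$. They use the gradient of
$$\Phi=\sum_i\varphi(z_i),\qquad \varphi(z)=\int_z^\infty w(v)\,dv,$$
a potential of the kind used for MadaBoost (Domingo & Watanabe, 2000). We have $\varphi=\ell$ on $[0,\infty)$, and both functions exceed $\log2$ on $(-\infty,0)$. So if either $\Phi$ or $L$ is at most $1/4$, then all margins are positive and $\Phi=L$.

Let $\kappa(x)=(e^x-1-x)/x^2$ and, for $\rho>0$, let
$$\beta=1-\nu\,\kappa(\nu/\rho).$$
Our guarantees for Newton leaf values assume $\beta>0$. Since $\kappa(x)\le e^x/2$, this follows from the condition $\nu e^{\nu/\rho}<2$ of Sun et al. Their experimental setting $\nu=0.1$, $\rho=0.05$ gives $\beta>0.89$.

**Lemma 1** (One-Step Descent).

*(a) GBoost satisfies $\Phi^+\le\Phi-2\nu\Gamma$.*

*(b) If $\rho>0$, MART and LogitBoost satisfy $|s(R)|\le1/\rho$ and $\Phi^+\le\Phi-\beta\nu Q$.*

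*(c) Suppose $L\le1/4$. Then $w_{\max}\le1/4$ and $W\ge7L/8$. For all $\nu\in(0,1]$ and $\rho\in[0,1/2]$, MART and LogitBoost then satisfy $|s(R)|\le4/3$ and $L^+\le(1-\nu\tau/7)L$.*

## 3. A Toy Example

The gradient gain divides by the number of instances in a leaf, even if most of them have negligible weight. A useful split can therefore be hidden by placing many easy instances on both of its sides. We call these instances *ballast*.

### 3.1. The Dataset

Fix an integer $K\ge J$. The *core* consists of $K$ positive and $K$ negative instances. The ballast consists of $J$ groups $Z_1,\dots,Z_J$, each with $2K^2$ positive instances. Thus $N=2K+2JK^2$.

There is an indicator feature for each core instance and for each group. One further binary feature, called *wide*, equals 1 exactly on the positive core instances and on half of each group.

The function $2\cdot\mathrm{wide}-1+2\sum_r\mathbf 1_{Z_r}$ has the correct sign and absolute value at least 1 on every instance. Hence, for all weights,
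$$W\le G(\mathrm{wide}=1)-G(\mathrm{wide}=0)+2\sum_rG(Z_r).$$
So stumps already have edge $1/(2J+1)$.

### 3.2. Analysis

**Theorem 2** (Top-Down Separation). *Run MART on this dataset with top-down growth and $\rho>0$. Its training error is nonzero while $T<K/(J-1)$, and for every $T$,*
$$L_T\ge\tfrac12\exp\big(-J\nu T/(\rho K)\big).$$

*Proof.* We first show by induction over the splits that the wide feature is never used. If it has not been used so far, the two halves of each group have equal weights. The current leaves are single core instances, whole groups, and one remaining leaf $R$. Splitting a whole group gains nothing. At most $J-2$ splits have been made in the current tree, so $R$ contains at least two groups and core instances of both labels.

Let $v_i=y_iw_i$, and let $\bar v$ be the mean of $v_i$ on $R$. Let $\Delta>0$ be the largest $|v_i-\bar v|$ among the core instances of $R$. Splitting $R$ into $R'$ and $R''$ increases the gain by
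$$\Big(\frac1{|R'|}+\frac1{|R''|}\Big)\Big(\sum_{i\in R'}(v_i-\bar v)\Big)^2 .$$
Isolating the best core instance therefore gains more than $\Delta^2$.

For the wide split, the inner sum is half the difference between the sums over $R'$ and $R''$. The ballast cancels in this difference, so the inner sum is at most $K\Delta$ in absolute value. Since $|R'|,|R''|\ge2K^2$, the wide split gains at most $\Delta^2$ and is not chosen.

Each round thus isolates at most $J-1$ core instances. Those never isolated share one value of $F$, which proves the first claim.

For the second, the numbers of positive and negative core instances in the remaining leaf differ by at most $J-1$. By Lemma 1(b), the sum of the $2K$ core margins grows by at most $2(J-1)\nu/\rho$ per round. So some margin is at most $J\nu T/(\rho K)$ after $T$ rounds. Finally, $\ell(z)\ge e^{-z}/2$ for $z\ge0$. ∎

By Theorem 3 below, top-down LogitBoost with $\beta>0$ has linear rate at least $\nu/(7(2J+1)^2)$ on the same data. For fixed $J$ and $\rho$, the two rates differ by a factor $\Omega(\sqrt N)$.

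## 4. The General Analysis

**Theorem 3** (Guaranteed Rates). *Suppose a dataset has at most $N$ instances and edge $\gamma$. For MART and LogitBoost, assume $\rho>0$ and $\beta>0$. Let $T_0$ be the first round with $L_{T_0}\le1/4$. Then, for all $t\ge1$,*
$$\begin{aligned}
\text{GBoost:}&\quad T_0\le\frac{9N^2}{\nu\gamma^2},& L_{T_0+t}&\le\frac N{\nu\gamma^2t};\\
\text{MART:}&\quad T_0\le\frac{4N^2}{\beta\nu\gamma^2},& L_{T_0+t}&\le\exp\Big(-\frac{\nu\gamma^2t}{7N}\Big);\\
\text{LogitBoost:}&\quad T_0\le\frac{4N}{\beta\nu\gamma^2},& L_{T_0+t}&\le\exp\Big(-\frac{\nu\gamma^2t}{7}\Big).
\end{aligned}$$
*The same bounds hold for top-down growth if stumps have edge $\gamma$.*

**Theorem 4** (Matching Lower Bounds). *For every $J\ge2$ there is a constant $C_J$ with the following property. Let $0<\gamma\le1/C_J$ and $N\ge C_J\log(1/\gamma)$. There is a dataset with at most $N$ instances, binary features and edge $\gamma$ on which*
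$$\begin{aligned}
\text{GBoost:}&\quad\limsup_{T\to\infty}\,TL_T\ge\frac N{C_J\nu\gamma^2},\\
\text{MART:}&\quad\limsup_{T\to\infty}\frac1T\log\frac1{L_T}\le\frac{C_J\nu\gamma^2}N,\\
\text{LogitBoost:}&\quad\limsup_{T\to\infty}\frac1T\log\frac1{L_T}\le C_J\nu\gamma^2.
\end{aligned}$$
*This holds for every $\nu\in(0,1]$, every $\rho\in[0,1/2]$ and every way of breaking ties.*

When $\beta>0$, the two theorems determine the number of rounds needed to reach loss $\epsilon$ on this dataset as $\epsilon\to0$. It is $\Theta(\nu^{-1}\gamma^{-2}\log\frac1\epsilon)$ for LogitBoost and $\Theta(N\nu^{-1}\gamma^{-2}\log\frac1\epsilon)$ for MART.

### 4.1. Upper Bounds

*Proof of Theorem 3.* Apply the Cauchy–Schwarz inequality to the tree of Definition 1. Its gradient gain is at least $\gamma^2W^2/N$, as in Grubb & Bagnell (2011). Its Newton gain is at least $\gamma^2W^2/\sum_jH(R_j)\ge\gamma^2W$. Moreover, $H(R)\le|R|w_{\max}$ gives
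$$\Gamma\le Q\,w_{\max}.\tag2$$
Since $w_{\max}\le W$, we obtain
$$\Gamma\ge\frac{\gamma^2W^2}N\ \ \text{(GBoost)},\qquad \tau\ge\frac{\gamma^2W}{Nw_{\max}}\ge\frac{\gamma^2}N\ \ \text{(MART)},\qquad \tau\ge\gamma^2\ \ \text{(LogitBoost)}.\tag3$$
Splitting never lowers either gain, so (3) also holds for top-down growth if stumps have edge $\gamma$.

The weight $w_i=\min\{1-\rho,1-e^{-\ell(z_i)}\}$ is a nondecreasing, subadditive function of $\ell(z_i)$. So $L>1/4$ implies $W\ge1-e^{-1/4}>1/5$. By Lemma 1(a,b) and (3), each round before $T_0$ lowers $\Phi$ by at least
$$\frac{2\nu\gamma^2}{25N},\qquad\frac{\beta\nu\gamma^2}{5N},\qquad\frac{\beta\nu\gamma^2}5$$
for the three algorithms respectively. As $\Phi$ is positive and initially at most $N\log2$, the bounds on $T_0$ follow.

From $T_0$ on, $L$ stays at most $1/4$. Lemma 1(c) and (3) give the two linear rates. For GBoost, $W\ge7L/8$ gives $L^+\le L-\nu\gamma^2L^2/N$, so $1/L$ grows by at least $\nu\gamma^2/N$ per round. ∎

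**Remark 1.** The initial phase is needed only because of clamping. The recurrences of Sun et al. (2014) treat the clamped quantities as derivatives of $L$, which is exact in rounds where nothing is clamped. In such rounds $\Phi=L$ and $W\ge(1-\rho)L/\log(1/\rho)$. Lemma 1(b) and (3) then give a linear contraction without requiring $L\le1/4$.

### 4.2. The Hard Dataset

In the toy example, MART takes steps of constant size on leaves that hold a fraction of order $1/\sqrt N$ of the core. To lose a full factor $N$, we must also make the useful steps small. We arrange that every useful leaf contains heavy instances whose gradients nearly cancel.

**Parameters.** Put $d=J-2$, $D=2^d$ and $C_1=(4J+32)D$. Set
$$k=\Big\lfloor\log_2\frac1{8C_1\gamma}\Big\rfloor,\qquad n=\Big\lfloor\frac N{8D}\Big\rfloor,\qquad m=k+\Big\lfloor\frac12\log_2\frac nD\Big\rfloor-10 .$$
From now on, $C$ denotes a constant that depends only on $J$ and may change between occurrences. For sufficiently large $C_J$, the hypotheses of Theorem 4 give
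$$1\le k\le m,\qquad n\ge2^{10}D(m+1),\qquad 2^{m-k}\le2^{-10}\sqrt{n/D},\tag4$$
$$2^{-k}\le C\gamma,\qquad 2^{-m}\le C\,2^{-k}/\sqrt N.\tag5$$
The second inequality in (4) holds because $m\le\log_2(1/\gamma)+\frac12\log_2N$. Increasing $C_J$ also makes $k$ exceed any prescribed constant.

**The ladder.** At each *level* $l=0,\dots,m$, take two positive points $a_l,a_l'$ and two negative points $b_l,b_l'$. The *small sets* are
$$\{a_l,b_l\},\quad\{a_l,b_l'\},\quad\{a_l',b_l'\}\qquad(0\le l\le m),$$
$$\{b_{l-1},a_l,a_l'\}\quad(1\le l\le m),\qquad S^*=\{a_0,b_0,a_m\}.$$
Also let $A=\{a_0,b_0\}\cup\{a_l,a_l':k\le l\le m\}$, and let $A^c$ be its complement in the ladder.

**Instances.** The *core* has one copy of the ladder for each $u\in\{0,1\}^d$. In copy $u$, all labels are multiplied by $(-1)^{u_1+\dots+u_d}$. For $J=2$ there is a single copy.

The *ballast* has one *cell* for each triple $(u,\sigma,y)\in\{0,1\}^d\times\{0,1\}\times\{\pm1\}$. A cell consists of $n$ identical instances with label $y$. In total there are $4D(m+1)+4Dn\le N$ instances.

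**Features.** There are four kinds.

1. The $d$ *selectors* are the bits of $u$, on both core and ballast.
2. Each small set has a feature that equals 1 exactly on the copies of its points.
3. The *wide* feature indicates the copies of $A$ on the core, and equals $\sigma$ on the ballast.
4. The *ballast features* are the indicators of the positive ballast, the negative ballast and the whole ballast. If $J\ge3$, we include the indicator of every union of cells.

A *region* is a nonempty set of instances defined by fixing at most $J-1$ features. Regions are exactly the possible leaves. Given weights, define:

- $E$, the largest $|G(R)|$ over all regions;
- $\eta\le E$, the largest $|G(R)|$ over regions with at most three instances;
- $\omega$, the smallest weight at level 0, over all copies.

**Lemma 5** (Weights). *For all nonnegative weights:*

*(a) each weight at level $l$ is at most $\min\{6\cdot2^{m-l}\eta,\ 2^{-l}\omega+(J+6)\eta\}$;*

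*(b) $W\le C_1(\omega+kE)$ and $\omega\le7\cdot2^kE$.*

Part (b) gives $W\le8C_12^kE\le E/\gamma$, so the dataset has edge $\gamma$.

To measure progress, let $q$ be the probability distribution that is proportional to $2^{-l}$ at level $l$ of the core and vanishes on the ballast. Define
$$M=\sum_iq_iz_i,\qquad \mu(R)=\sum_{i\in R}q_iy_i.$$
Call a leaf *unbalanced* if $\mu(R)\ne0$. By (1), only unbalanced leaves change $M$. Call a tree *wide* if it has $J$ leaves and splits only on selectors and the wide feature.

**Lemma 6** (Unbalanced Leaves). *A tree has at most two unbalanced leaves. Each contains an instance of level 0 and satisfies $|\mu(R)|\le2^{-k}$. If the tree is not wide, then $|\mu(R)|\le2^{-m}$.*

**Lemma 7** (Wide Trees Are Rejected). *GBoost and MART never select a wide tree.*

Set $\theta=2^{-k}$ for LogitBoost and $\theta=2^{-m}$ for GBoost and MART. The last two lemmas give, in every round,
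$$M^+-M=\nu\sum_j\mu(R_j)s(R_j)\le2\nu\theta\max|s(R)|,\tag6$$
where the maximum is over the selected leaves that contain an instance of level 0. The next lemma bounds these steps.

**Lemma 8** (Newton Step at Level 0). *Suppose $L\le1/4$, and let $R$ be a selected leaf that contains an instance of level 0. Then*
$$|s(R)|\le C(\sqrt\tau+B\tau),$$
*where $B=k^2$ for LogitBoost and $B=k\sqrt N$ for MART.*

### 4.3. Lower Bounds

*Proof of Theorem 4.* If $L_T>1/4$ for all $T$, the claims are trivial. Otherwise, Lemma 1 shows that $L\le1/4$ from some round on. We consider only these rounds.

All margins are then positive, so Jensen's inequality gives
$$L\ge\sum_iq_i\ell(z_i)\ge\ell(M)\ge e^{-M}/2.$$
Hence the potential $\Psi=2M+\log L$ satisfies
$$\log(1/L)\le\Psi+\log4.\tag7$$
It remains to show that $\Psi$ grows slowly.

**Newton Descent.** By (5), $\theta B\le Ck^22^{-k}$ for both MART and LogitBoost. Combining (6), Lemma 8 and Lemma 1(c),
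$$\Psi^+-\Psi\le\nu\Big(C\theta\sqrt\tau+Ck^22^{-k}\tau-\frac\tau7\Big).$$
Choose $C_J$ large enough that $Ck^22^{-k}\le1/14$. Maximizing over $\tau\ge0$ then gives
$$\Psi^+-\Psi\le\nu\Big(C\theta\sqrt\tau-\frac\tau{14}\Big)\le C\nu\theta^2 .$$
By (7), $\limsup_T\frac1T\log(1/L_T)\le C\nu\theta^2$. By (5), $\theta^2\le C\gamma^2$ for LogitBoost and $\theta^2\le C\gamma^2/N$ for MART.

**Gradient Descent.** For GBoost, $|s(R)|\le4\sqrt\Gamma$. By (6) and Lemma 1(a),
$$\Psi^+-\Psi\le16\nu\theta\sqrt\Gamma-\frac{2\nu\Gamma}L\le32\nu\theta^2L .$$
Suppose that $\limsup_TTL_T<1/(64\nu\theta^2)$. Then $\Psi_{T+1}-\Psi_T\le1/(2T)$ for large $T$, so $\Psi_T\le\frac12\log T+O(1)$. By (7), $L_T=\Omega(T^{-1/2})$, which contradicts the supposition. Therefore
$$\limsup_TTL_T\ge\frac1{64\nu\theta^2}\ge\frac N{C\nu\gamma^2}.\qquad∎$$

**Remark 2.** Theorem 4 is asymptotic in $T$, and its constant grows exponentially with $J$. We do not claim that the bounds on $T_0$ are tight. For top-down growth, the worst-case gap is of order $N$ when $J=2$. When $J\ge3$, Theorem 2 gives a gap of order at least $\sqrt N$, and we leave its exact order open.

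## 5. Relation to Published Experiments

On the five datasets of Sun et al. (2014, Table 2), MART needs between 1.05 and 1.86 times as many rounds as LogitBoost. This is far from the worst case. Inequality (3) shows what the worst case requires. In each round, MART's guarantee is weaker than LogitBoost's by the factor $Nw_{\max}/W$, the ratio of the largest weight to the average weight. This factor has order $N$ only when a single instance carries a constant share of the weight. Theorem 4 shows that the resulting slowdown can persist indefinitely.

## References

Bach, F. Self-concordant analysis for logistic regression. *Electronic Journal of Statistics*, 4:384–414, 2010.

Domingo, C. and Watanabe, O. MadaBoost: A modification of AdaBoost. In *COLT*, 2000.

Friedman, J. Greedy function approximation: A gradient boosting machine. *Annals of Statistics*, 29(5):1189–1232, 2001.

Friedman, J., Hastie, T., and Tibshirani, R. Additive logistic regression: A statistical view of boosting. *Annals of Statistics*, 28(2):337–407, 2000.

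Grubb, A. and Bagnell, D. Generalized boosting algorithms for convex optimization. In *ICML*, 2011.

Li, P. Robust LogitBoost and adaptive base class (ABC) LogitBoost. In *UAI*, 2010.

Mukherjee, I., Rudin, C., and Schapire, R. The rate of convergence of AdaBoost. *JMLR*, 14:2315–2347, 2013.

Parnell, T. et al. SnapBoost: A heterogeneous boosting machine. In *NeurIPS*, 2020.

Schapire, R. and Freund, Y. *Boosting: Foundations and Algorithms*. MIT Press, 2012.

Sigrist, F. Gradient and Newton boosting for classification and regression. *Expert Systems with Applications*, 2021. arXiv:1808.03064.

Sun, P., Zhang, T., and Zhou, J. A convergence rate analysis for LogitBoost, MART and their variant. In *ICML*, pp. 1251–1259, 2014.

Telgarsky, M. A primal-dual convergence analysis of boosting. *JMLR*, 13:561–606, 2012.

Telgarsky, M. Margins, shrinkage, and boosting. In *ICML*, 2013.

Zozoulenko, N., Falkowski, D., Cass, T., and Gonon, L. Gradient regularized Newton boosting trees with global convergence. arXiv:2605.00581, 2026a.

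Zozoulenko, N., Falkowski, D., Cass, T., and Gonon, L. Affine-invariant cubic Newton with weak learners. arXiv:2610.33516, 2026b.

## Supplement: Proofs of the Lemmas

### Proof of Lemma 1

Let $h(z)=w(z)(1-w(z))$. The derivative $\varphi'=-w$ is Lipschitz. Almost everywhere, $0\le\varphi''\le h\le1/4$ and $|(\log h)'|\le1$.

(a) We have $\varphi(z+f)\le\varphi(z)-w(z)f+f^2/8$. Summing with $f=4\nu y_iG(R)/|R|$ gives
$$\Phi^+\le\Phi-4\nu\Gamma+2\nu^2\Gamma\le\Phi-2\nu\Gamma.$$

(b) Almost everywhere, $\varphi''(z+f)\le h(z)e^{|f|}$, as in Lemma 9 of Sun et al. (2014). Integrating twice, as in Bach (2010), gives
$$\varphi(z+f)\le\varphi(z)-w(z)f+\kappa(|f|)h(z)f^2 .$$
Summing with $f=\nu y_is(R_j)$ gives
$$\Phi^+\le\Phi-\nu\sum_j\big(1-\nu\kappa(\nu|s(R_j)|)\big)\frac{G(R_j)^2}{H(R_j)}.\tag8$$
The function $\kappa$ is increasing, and $|s(R)|\le1/(1-w_{\max})\le1/\rho$. This proves (b).

(c) Here $w_i=1-e^{-\ell(z_i)}$ and $\ell(z_i)\le1/4$, so $\frac78\ell(z_i)\le w_i\le\frac14$. Thus $|s(R)|\le4/3$. Since $\kappa(4/3)<5/6$, inequality (8) gives $\Phi^+\le L-\nu Q/6\le1/4$, and so $L^+=\Phi^+$. Finally, $Q/6=\tau W/6\ge7\tau L/48\ge\tau L/7$. ∎

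### Proof of Lemma 5

(a) Fix a copy $u$, and let $\alpha_l$ be the weight of $a_l$ in it. Each small set of this copy is a region, defined by the $d$ selectors and one more feature. Its signed sum is therefore at most $\eta$ in absolute value.

The three pairs at level $l$ show that the weights of $b_l$ and $b_l'$ are within $\eta$ of $\alpha_l$, and that the weight of $a_l'$ is within $2\eta$ of $\alpha_l$. The triples then give
$$|\alpha_{l-1}-2\alpha_l|\le4\eta,\qquad\alpha_m\le2\eta .$$
Iterating in both directions,
$$\alpha_l+4\eta\le2^{j-l}(\alpha_j+4\eta)\quad(l\le j),\qquad\alpha_l\le2^{-l}\alpha_0+4\eta.\tag9$$
Taking $j=m$ proves the first bound.

Suppose that $u$ and $u'$ differ in one bit. The two copies of $a_0$ in $u$ and $u'$ form a region: fix the other $d-1$ selectors and the features of $\{a_0,b_0\}$ and $\{a_0,b_0'\}$. These two instances have opposite labels, so their weights differ by at most $\eta$.

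In the copy that attains $\omega$, the weight of $a_0$ is at most $\omega+2\eta$. Hence $\alpha_0\le\omega+(d+2)\eta=\omega+J\eta$ in every copy. Together with (9), this proves the second bound.

(b) The positive ballast and the negative ballast are regions, so each weighs at most $E$. Every subset of the ballast therefore has $|G|\le E$.

Fixing the selectors and the wide feature defines a region. Removing its ballast shows that, in each copy, both $A$ and $A^c$ have $|G|\le2E$.

The set $A$ consists of one small pair and the points $a_l,a_l'$ with $l\ge k$. These points therefore weigh at most $3E$ in total. The set $A^c$ consists of $2k-1$ disjoint small pairs and the points $b_l,b_l'$ with $l\ge k$. These points weigh at most $(2k+1)E$ in total.

By (a), the levels $l<k$ of one copy weigh at most $8\omega+4k(J+6)E$. Summing over the copies and adding the ballast,
$$W\le D\big[8\omega+4k(J+6)E+(2k+4)E\big]+2E\le C_1(\omega+kE).$$
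Finally, $\alpha_k\le3E$ and (9) give $\omega\le\alpha_0\le7\cdot2^kE$. ∎

### Proof of Lemma 6

Suppose the path to a leaf $R$ omits some selector. Flipping that selector permutes the core instances of $R$, preserves $q$ and reverses the labels. Hence $\mu(R)=0$.

So the path to an unbalanced leaf contains all $d=J-2$ selectors and at most one other split. The core part of the leaf lies in a single copy. It is empty, the whole copy, a small set, $A$, or the complement of a small set or of $A$.

A whole copy has $\mu=0$. So does every small set other than $S^*$, since $2^{-(l-1)}=2\cdot2^{-l}$. The other split must therefore be on the feature of $S^*$ or on the wide feature. The path then contains all $J-1$ splits of the tree, so $R$ is one of the two deepest leaves. If the other split is on the wide feature, the tree is wide.

The sets $S^*$ and $A$ contain $a_0$, and their complements contain $a_0'$. Since $q_i\le2^{-l}/4$ at level $l$, we get $|\mu(R)|\le2^{-m}$ for a split on $S^*$. For a split on the wide feature, we get $|\mu(R)|\le\frac12\sum_{l\ge k}2^{-l}\le2^{-k}$. ∎

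### Proof of Lemma 7

We use induction on the round. For these two algorithms, $\Gamma>0$ is the maximum gradient gain. Every region therefore satisfies
$$|G(R)|\le\sqrt{|R|\,\Gamma}.\tag{10}$$
In particular, $\eta\le\sqrt{3\Gamma}$. We show that every wide tree has gain strictly less than $\Gamma$.

Fixing the selectors and the wide feature divides the data into $2D$ *boxes*. Each box contains one cell of each label and one copy of $A$ or $A^c$. Leaf $R_j$ of a wide tree is a union of $r_j\ge1$ boxes, where $\sum_jr_j=2D$ and $|R_j|\ge2nr_j$. Write $G(R_j)=c_j+\lambda_j$, where $c_j$ comes from the core and $\lambda_j$ from the ballast.

*The core.* By Lemma 5(a), a copy of $A$ has
$$|G|\le\eta+12\eta\sum_{l=k}^m2^{m-l}\le24\cdot2^{m-k}\eta\le42\cdot2^{m-k}\sqrt\Gamma .$$
A whole copy of the ladder is a region, defined by the selectors and the indicator of the ballast. By (10), it has $|G|\le2\sqrt{(m+1)\Gamma}$. Using (4), the core part of any box therefore has
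$$|G|\le\big(42\cdot2^{m-k}+2\sqrt{m+1}\big)\sqrt\Gamma\le\tfrac18\sqrt{n\Gamma/D}.$$
It follows that
$$\sum_j\frac{c_j^2}{2nr_j}\le\sum_j\frac{r_j\Gamma}{128D}=\frac\Gamma{64}.$$

*The ballast.* Let $X=\sum_j\lambda_j^2/(2nr_j)$. We claim that $X\le3\Gamma/4$.

Suppose first that $J\ge3$. Let $P_j$ consist of the ballast instances in $R_j$ whose label is the sign of $\lambda_j$, taking either label if $\lambda_j=0$. Then $|P_j|=nr_j$ and $|G(P_j)|\ge|\lambda_j|$, so $\sum_jG(P_j)^2/|P_j|\ge2X$. The $J$ sets $P_j$ are disjoint unions of cells, so a tree can split off the best $J-1$ of them. Hence $\Gamma\ge2(1-1/J)X\ge4X/3$.

Suppose now that $J=2$. By induction, the wide feature has never been used. The two cells with a given label agree on all other features, so they have equal weights. Thus $\lambda_1=\lambda_2$ and $X=\lambda_1^2/n$. The ballast of the heavier label is a region of size $2n$ with $|G|\ge2|\lambda_1|$. Hence $\Gamma\ge2X$.

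*Conclusion.* By the triangle inequality, the square root of the wide tree's gain is at most
$$\Big(\sum_j\frac{(c_j+\lambda_j)^2}{2nr_j}\Big)^{1/2}\le\Big(\frac18+\frac{\sqrt3}2\Big)\sqrt\Gamma<\sqrt\Gamma.\qquad∎$$

### Proof of Lemma 8

Write $s=s(R)$. By Lemma 1(c), $|s|\le4/3$ and $H(R)\ge3\omega/4$. Since $s^2H(R)\le Q$,
$$s^2\omega\le\tfrac43Q.\tag{11}$$
By Lemma 5(b), either $W\le2C_1\omega$ or $W\le2C_1kE$. In the first case, (11) gives $|s|\le C\sqrt\tau$. Assume from now on that $W\le2C_1kE$.

*LogitBoost.* Here $Q$ is the maximum Newton gain, so every region $R'$ satisfies $G(R')^2\le QH(R')\le QW$. Thus $W\le2C_1k\sqrt{QW}$, which means $4C_1^2k^2\tau\ge1$. Hence $|s|\le4/3\le Ck^2\tau$.

*MART.* We first bound $w_{\max}$. By Lemma 5(a) and (10), each core weight is at most $\omega+C\sqrt\Gamma$. A ballast instance $i$ shares its weight with the rest of its cell. That cell lies in a region of $2Dn$ instances with the same label. So (10) gives $nw_i\le\sqrt{2Dn\Gamma}$, and (4) then gives $w_i\le\sqrt\Gamma$.

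Inequality (2) now yields $\Gamma\le Q(\omega+C\sqrt\Gamma)$. Multiply by $s^2$, and use (11) and $|s|\le4/3$:
$$\big(|s|\sqrt\Gamma\big)^2\le\tfrac43Q^2+CQ\,|s|\sqrt\Gamma .$$
Solving this quadratic inequality gives $|s|\sqrt\Gamma\le CQ$. By (10), $W\le2C_1kE\le2C_1k\sqrt{N\Gamma}$. Therefore
$$|s|\le\frac{CQ}{\sqrt\Gamma}\le Ck\sqrt N\,\frac QW=Ck\sqrt N\,\tau.\qquad∎$$
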